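# The Computational Price of Borrowing Information: Worst-Case Hardness of Prediction with Hierarchical Mixture Hazards and Many Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical completely random measures allow the hazard rates of competing causes of death to borrow information from one another. The prediction curve of such a model is the predictive probability that a death at a given time is due to a given cause. We ask how hard this curve is to compute. Fix a hierarchical prior whose base measure is proportional to Lebesgue measure and whose jump intensities have an exponential moment and are locally bounded below, such as a generalized gamma prior with positive rates. Fix also a Dykstra–Laud, Ornstein–Uhlenbeck or rectangular kernel. When the number of causes is part of the input, we prove that, for some $c>0$, it is NP-hard to tell whether the curve based on $n$ observations is below $n^{-c}$ or above $1-n^{-c}$ at a given time. The data may be taken uncensored, with distinct times and with every cause observed. In contrast, for generalized gamma priors and the first two kernels, the curve can be approximated in polynomial time if the number of causes is bounded or the causes are independent a priori. The results concern worst-case data and fixed hyperparameters.

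## 1 Introduction

When deaths are classified into many causes, most causes are rare, and it is attractive to estimate their hazards jointly. Del Sole, Lijoi and Prünster (2026) do so by writing the cause-specific hazards as kernel mixtures of random measures with a common root. Their central object is the *prediction curve*, the predictive probability of each cause as a function of the time of death. They obtain it explicitly given a latent nested partition, and average over the partition by Markov chain Monte Carlo. In their simulations, the hierarchical prior gives more accurate estimates than independent priors.

This paper asks what the gain costs. Can the latent partition be averaged out efficiently by *some* algorithm, or does borrowing information make prediction intrinsically hard?

### 1.1 Approaches to posterior computation

Mixture hazard models go back to Dykstra and Laud (1981) and Lo and Weng (1989), and James (2005) expressed their posterior as a sum over partitions for general completely random measures. For indicator kernels and a single cause, Ho (2006) reduced it to a smaller sum over lattice paths. The hierarchical prior is due to Camerlenghi, Lijoi and Prünster (2021). Catalano and Del Sole (2025) exploit its independent increments to remove one layer of latent variables in normalized models. To our knowledge, no complexity lower bound has been published for mixture hazard models.

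Such bounds exist elsewhere. Dagum and Luby (1993) proved that approximate inference in Bayesian networks is NP-hard, and Sontag and Roy (2011) obtained hardness results for topic models. In both cases the model is part of the input and encodes the hard instance. Tosh and Dasgupta (2019) transfer hardness from maximum likelihood estimation to posterior sampling. Neither route applies here. The prior is fixed, each observation is just a time and a label, and the log-likelihood is concave in the mixing measures and separates across causes.

### 1.2 The price of dependence

Our main result, Theorem 4, shows that the prediction curve is nevertheless NP-hard to evaluate, even very coarsely, when the number of causes is unbounded. It holds for *every* fixed prior and kernel satisfying two mild conditions, (H) and (K) below. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method can always distinguish a nearly certain cause of death from a nearly impossible one.

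As a benchmark, we give a forward recursion for the Dykstra–Laud and Ornstein–Uhlenbeck kernels. For generalized gamma priors it takes polynomial time when the number of causes is bounded. It also does so for any number of causes if each receives its own independent copy of the root, which leaves the prior law of every single hazard unchanged. In these models, the hardness is therefore due to dependence.

The reduction rests on the fact that an atom of the root is paid for once and can then be used by all causes. The same cost structure makes the joint replenishment problem of inventory theory NP-hard (Arkin, Joneja and Roundy, 1989). We use it to encode vertex cover in survival data. A telescoping product, in the manner of Jerrum, Valiant and Vazirani (1986), then recovers the size of the cover from prediction curves.

### 1.3 Outline

Section 2 describes the model and the computational problem. Section 3 treats the tractable specifications. Section 4 states the hardness theorem and presents the construction. Proofs are in the Supplementary Material, whose items carry the prefix 'S'.

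## 2 Hierarchical mixture hazards and prediction curves

Write $\mathrm{CRM}(\nu)$ for the law of a completely random measure with Lévy intensity $\nu$. For $D$ causes and $\theta>0$, the hierarchical prior on $\mathbb R^+$ is
$$
\tilde\mu_1,\dots,\tilde\mu_D\mid\tilde\mu_0\overset{\rm iid}{\sim}\mathrm{CRM}\big(\rho(ds)\,\tilde\mu_0(dx)\big),\qquad \tilde\mu_0\sim\mathrm{CRM}\big(\rho_0(ds)\,\theta\,dx\big).\tag{1}
$$
The hazard of cause $\delta$ is $\tilde h_\delta(t)=\int k(t;x)\,\tilde\mu_\delta(dx)$, and the survival function is $\tilde S(t)=\exp(-\sum_\delta\int_0^t\tilde h_\delta(s)\,ds)$. Set
$$
\psi(u)=\int(1-e^{-us})\,\rho(ds),\qquad \tau(q;u)=\int s^qe^{-us}\,\rho(ds),
$$
and define $\psi_0,\tau_0$ from $\rho_0$ in the same way. We assume the following.

**(H)** The measures $\rho$ and $\rho_0$ integrate $se^{\epsilon s}$ for some $\epsilon>0$. On every bounded interval $(0,s]$, each dominates a positive multiple of Lebesgue measure.

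**(K)** The kernel is non-negative, bounded, and zero for $x>t$. It is Lipschitz on $\{0\le x\le t\le t^*\}$ for some $t^*>0$, and $\gamma=k(0;0)>0$.

Condition (H) holds for the *generalized gamma* specification
$$
\rho(ds)=\frac{s^{-1-\sigma}e^{-\beta s}}{\Gamma(1-\sigma)}\,ds,\qquad \rho_0(ds)=\frac{s^{-1-\sigma_0}e^{-\beta_0s}}{\Gamma(1-\sigma_0)}\,ds,\tag{2}
$$
for all $\sigma,\sigma_0\in[0,1)$ and $\beta,\beta_0>0$. Condition (K) holds for the rectangular kernel $\gamma\,\mathbb 1\{0\le t-x\le t^*\}$ and for
$$
k(t;x)=\gamma e^{-\kappa(t-x)}\,\mathbb 1\{x\le t\},\qquad\kappa\ge0.\tag{3}
$$
The latter is the Dykstra–Laud kernel if $\kappa=0$, and the Ornstein–Uhlenbeck kernel if $\gamma=\sqrt{2\kappa}$.

A dataset $\mathscr D=(T_i,\Delta_i)_{i=1}^n$ of times and causes has marginal likelihood
$$
Z(\mathscr D)=\mathbb E\Big[\prod_{i=1}^n\tilde h_{\Delta_i}(T_i)\,\exp\Big(-\sum_{\delta=1}^D\int K_n\,d\tilde\mu_\delta\Big)\Big],\qquad K_n(x)=\sum_{i=1}^n\int_0^{T_i}k(s;x)\,ds.
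$$
By Bayes' formula, the prediction curve is
$$
p_n(\delta\mid t)=\mathbb P(\Delta_{n+1}=\delta\mid\mathscr D,\,T_{n+1}=t)=\frac{Z(\mathscr D\cup\{(t,\delta)\})}{\sum_{\ell=1}^DZ(\mathscr D\cup\{(t,\ell)\})}.\tag{4}
$$
We use these formulas also when times are tied.

**Definition 1.** Fix the prior, the kernel and $c>0$. The *coarse prediction problem* has as input $D$, a dataset with rational times, and a rational $t>0$. The answer must be 'high' if $p_n(1\mid t)\ge1-n^{-c}$ and 'low' if $p_n(1\mid t)\le n^{-c}$. Either answer is accepted if neither inequality holds, or if both do.

For large $n$, any estimate of the curve with additive error at most $0.49$ solves this problem.

## 3 Tractable prior specifications

### 3.1 A forward recursion

Take the kernel (3) and order the data so that $0=T_0<T_1\le\dots\le T_n$. Let $n_\delta$ be the number of events of type $\delta$, let $\mathcal Q=\prod_\delta\{0,\dots,n_\delta\}$, and let $\mathbf e_\delta$ be the unit vectors. Put $B_q(w;u)=\sum_\pi w^{|\pi|}\prod_{P\in\pi}\tau(|P|;u)$, where $\pi$ runs over the partitions of $\{1,\dots,q\}$ and $B_0=1$. For $\mathbf q\ne\mathbf 0$, define
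$$
\chi_i(\mathbf q)=\theta\int_{T_{i-1}}^{T_i}e^{\kappa|\mathbf q|x}\sum_{r\ge1}\tau_0\big(r;D\psi(K_n(x))\big)\,[w^r]\prod_{\delta=1}^DB_{q_\delta}(w;K_n(x))\,dx,
$$
where $[w^r]$ extracts a coefficient. Binomial coefficients of vectors are products over coordinates.

**Proposition 2.** *Let $\phi_i(\mathbf 0)=1$, $\alpha_0(\mathbf q)=\mathbb 1\{\mathbf q=\mathbf 0\}$, and*
$$
\phi_i(\mathbf q+\mathbf e_\delta)=\sum_{\mathbf l\le\mathbf q}\binom{\mathbf q}{\mathbf l}\chi_i(\mathbf l+\mathbf e_\delta)\,\phi_i(\mathbf q-\mathbf l),\qquad
\alpha_i(\mathbf q)=\sum_{\mathbf l\le\mathbf q'}\binom{\mathbf q'}{\mathbf l}\phi_i(\mathbf l)\,\alpha_{i-1}(\mathbf q'-\mathbf l),
$$
*where $\mathbf q'=\mathbf q+\mathbf e_{\Delta_i}$. Under (H) and (3),*
$$
Z(\mathscr D)=\alpha_n(\mathbf 0)\,\gamma^n\exp\Big(-\kappa\sum_iT_i-\theta\int\psi_0\big(D\psi(K_n(x))\big)\,dx\Big).
$$
*Given the integrals $\chi_i$, computing $\alpha_n(\mathbf 0)$ involves $O(n|\mathcal Q|^2)$ terms.*

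This combines known ingredients: the path structure of Ho (2006), the multivariate cumulants used by Catalano and Del Sole (2025), and forward summation as in change-point models (Fearnhead, 2006).

### 3.2 Generalized gamma mixtures

By an *independent prior* we mean one of two specifications. In the first, the $\tilde\mu_\delta$ are i.i.d. $\mathrm{CRM}(\rho(ds)\,\theta\,dx)$. In the second, they are i.i.d. with the marginal law they have under (1).

**Corollary 3.** *Assume (2) and (3), with fixed algebraic hyperparameters. Under (1), $p_n(\delta\mid t)$ can be computed deterministically with relative error $\varepsilon$ in time $|\mathcal Q|^2$ times a polynomial in $n$, $D$, $1/\varepsilon$ and the bit length of the times. Under an independent prior, the same holds without the factor $|\mathcal Q|^2$.*

Since $|\mathcal Q|\le(1+n/D)^D$, the hierarchical model is tractable for bounded $D$. We next show that the factor $|\mathcal Q|^2$ cannot be replaced by a polynomial unless $\mathrm P=\mathrm{NP}$.

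## 4 Hardness of prediction

### 4.1 General result

NP-hardness refers to polynomial-time Turing reductions.

**Theorem 4.** *Fix any $\theta>0$, any $\rho,\rho_0$ satisfying (H), and any kernel satisfying (K). There is $c>0$ such that, with $D$ part of the input:*

*(a) the coarse prediction problem is NP-hard;*

*(b) it is NP-hard to approximate $Z(\mathscr D)$ within a factor $\exp(n^c)$.*

*Both statements hold for uncensored datasets with distinct times in which every cause is observed.*

By majority voting, a randomized polynomial-time algorithm that solves (a) with probability $2/3$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$. This covers Monte Carlo averages from any sampler run for polynomial time. Moreover, $p_n(\cdot\mid t)$ is proportional to the posterior means of the incidence functions $\tilde h_\delta(t)\tilde S(t)$. These means are therefore NP-hard to approximate within a factor $n^{c/3}$.

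### 4.2 Encoding a graph in survival data

Let $G$ be a loopless multigraph on $\{1,\dots,M\}$ with between $1$ and $3M/2$ edges. Let $\mathrm{vc}(G)$ be the least number of vertices meeting every edge. For an integer $a\ge200$, to be chosen later, set
$$
\lambda=M^{-3},\quad\eta=M^{-4},\quad b=M^{10},\quad L=M^{14},\quad D=M^{70},\quad N=M^a.
$$
*Position* $y$ stands for time $y/N$. Define
$$
y_0=b,\qquad y_v=L+vb\quad(1\le v\le M),\qquad Y'=L+(M+1)b,\qquad Y=2L.
$$
We use three kinds of causes.

- An *edge cause* for $\{u,v\}$, with $u<v$, has $\lambda(y_u-y_0)$ events at $y_0$, $\lambda(y_v-y_u)$ events at $y_u$, and $\lambda(1+\eta)(Y-y_v)$ events at $y_v$.
- A *probe* at $z$ has $L$ events at $z$.
- A *passive cause* has $N/D$ events at $Y$.

All these counts are integers. For $0\le v\le M$, the dataset $\mathscr D_v$ has one edge cause per edge and probes at $y_{v+1},\dots,y_M$. Its remaining causes, including cause 1, are passive. For $1\le v\le M$ and $d\in\{0,\dots,M\}$, the dataset $\mathscr D_{v,d}$ is obtained from $\mathscr D_v$ by turning cause 1 into a probe at $y_v+d$. Up to relabelling, $\mathscr D_{v,0}=\mathscr D_{v-1}$. Ties are removed at the end of the proof.

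Informally, the passive causes keep about $N$ subjects at risk. The hazard of an edge cause must then rise from $\lambda$ to $\lambda(1+\eta)$. It can do so just before $y_u$ or just before $y_v$, with comparable likelihood. A root atom at either place has prior probability roughly $1/N$, so the posterior seeks few vertices that meet all edges.

To make this precise, rescale the measures by $\mu_\delta(A)=\gamma\tilde\mu_\delta(A/N)$ and $\mu_0(A)=\tilde\mu_0(A/N)$, and let $h_\delta(y)=\mu_\delta((0,y])$. Let $z_{\delta1}<\dots<z_{\delta m_\delta}$ be the event positions of cause $\delta$ in $(0,Y']$, with counts $n_{\delta l}$. Thus $m_\delta\le3$, and $m_\delta=0$ for a passive cause. Put $z_{\delta,m_\delta+1}=Y$ and
$$
g_{\delta l}=z_{\delta,l+1}-z_{\delta l},\qquad\lambda_{\delta l}=n_{\delta l}/g_{\delta l},\qquad\omega_\delta(x)=\min\{z_{\delta l}:z_{\delta l}\ge x\}-x.
$$
With $\varphi(x)=x-1-\log x\ge0$, define the *energy* $\mathcal E=\sum_\delta\mathcal E_\delta$ and its partition function by
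$$
\mathcal E_\delta=\sum_{l=1}^{m_\delta}n_{\delta l}\,\varphi\Big(\frac{h_\delta(z_{\delta l})}{\lambda_{\delta l}}\Big)+\int_{(0,Y']}\omega_\delta\,d\mu_\delta,\qquad W(\mathscr D)=\mathbb E\,e^{-\mathcal E}.
$$
Finally, let $\Lambda(\mathscr D)=\prod_{\delta,l}(\lambda_{\delta l}/e)^{n_{\delta l}}$.

From now on (H) and (K) hold, and $M$ is large enough given $a$. Constants $C$, and those implied by $O(\cdot)$, depend on the prior and the kernel, but not on $a$ or $G$.

**Proposition 5.** *For each dataset above, $Z(\mathscr D)=(1+o(1))\,\Lambda(\mathscr D)\,F\,W(\mathscr D)$, where $F\ge1/2$ depends on $\mathscr D$ only through $M$, $a$ and the number of passive causes. Moreover,*
$$
\log W(\mathscr D_M)=-(\mathrm{vc}(G)+1)\log N+O(M\log M),
$$
$$
\log W(\mathscr D_0)=-(M+1)\log N+O(M\log M).
$$

### 4.3 Reading the cover from prediction curves

A probe at $y_v+d$ can use a root atom at the vertex $v$, at a likelihood cost of about $e^{-d}$, or pay for a later atom. In the first case it dominates the total hazard at $y_v$. In the second it is negligible there. The next result locates the change between the two cases.

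**Proposition 6.** *Let $s_v=\log\{N\,W(\mathscr D_{v-1})/W(\mathscr D_v)\}$, and let $p_{v,d}=p_n(1\mid y_v/N)$ for the dataset $\mathscr D_{v,d}$. There is a constant $C$ such that $-C\log M\le s_v\le\log N+C\log M$ and*
$$
p_{v,d}\ge1-1/M\quad\text{if }d\le s_v-C\log M,\qquad p_{v,d}\le1/M\quad\text{if }d\ge s_v+C\log M.
$$

Coarse predictions thus determine each $s_v$ up to $O(\log M)$. By Proposition 5,
$$
\frac1{\log N}\sum_{v=1}^Ms_v=\mathrm{vc}(G)+O(M/a).\tag{5}
$$

**Remark 7.** Theorem 4 is a worst-case statement. Its datasets have very many causes and are atypical under the prior, and we have not optimized the exponents. It does not cover hyperpriors on $\theta$ or on the kernel. The optimal dependence of the running time on $D$ remains open, as does the complexity for the rectangular kernel with bounded $D$.

---

# Supplementary Material

## S1 Completely random measures

We use standard facts about Poisson processes (Last and Penrose, 2018). Write $\mu(f)=\int f\,d\mu$. For non-negative functions $f_0,\dots,f_D$,
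$$
\mathbb E\exp\Big(-\tilde\mu_0(f_0)-\sum_{\delta\ge1}\tilde\mu_\delta(f_\delta)\Big)=\exp\Big(-\theta\int\psi_0\Big(f_0+\sum_{\delta\ge1}\psi(f_\delta)\Big)dx\Big).\tag{S1}
$$
Hence the restrictions of $(\tilde\mu_0,\dots,\tilde\mu_D)$ to disjoint sets are independent.

The law *tilted by $K$* has density proportional to $\exp(-\sum_{\delta\ge1}\tilde\mu_\delta(K))$, and we write $\hat{\mathbb E}$ for its expectation. It is again hierarchical, with intensities $e^{-K(x)s}\rho(ds)\,\tilde\mu_0(dx)$ and $e^{-D\psi(K(x))s}\rho_0(ds)\,\theta\,dx$. The moment–cumulant formula gives
$$
\hat{\mathbb E}\Big[\prod_{i=1}^q\tilde\mu_\delta((0,x_i])\,\Big|\,\tilde\mu_0\Big]=\sum_\pi\prod_{P\in\pi}\int_{(0,\,\min_{i\in P}x_i]}\tau(|P|;K(x))\,\tilde\mu_0(dx).\tag{S2}
$$

## S2 Proofs for Section 3

**Proof of Proposition 2.** Let $X_\delta(t)=\int_{(0,t]}e^{\kappa x}\tilde\mu_\delta(dx)$, so that $\tilde h_\delta(t)=\gamma e^{-\kappa t}X_\delta(t)$. Tilt by $K_n$. By (S1), it suffices to show that $\alpha_n(\mathbf 0)=\hat{\mathbb E}\prod_iX_{\Delta_i}(T_i)$.

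The increments $\mathbf X(T_i)-\mathbf X(T_{i-1})$ are independent, with log-Laplace transforms
$$
-\theta\int_{T_{i-1}}^{T_i}\Big\{\psi_0\Big(\sum_\delta\psi(K_n(x)+u_\delta e^{\kappa x})\Big)-\psi_0\big(D\psi(K_n(x))\big)\Big\}dx.
$$
By Faà di Bruno's formula, their joint cumulants are $\chi_i(\mathbf q)$. The first recursion is the usual one from cumulants to moments, so their joint moments are $\phi_i(\mathbf q)$. The binomial theorem and induction on $i$ give
$$
\alpha_i(\mathbf q)=\hat{\mathbb E}\Big[\prod_{j\le i}X_{\Delta_j}(T_j)\prod_\delta X_\delta(T_i)^{q_\delta}\Big].
$$
Only indices $\mathbf q\le\sum_{j>i}\mathbf e_{\Delta_j}$ are needed at step $i$, so all indices lie in $\mathcal Q$. ∎

**Proof of Corollary 3.** Apply Proposition 2 to the $D$ datasets in (4). All factors other than $\alpha_{n+1}(\mathbf 0)$ cancel. This quantity is a polynomial of degree at most $n+1$ in the $\chi_i$, with non-negative coefficients. It therefore suffices to compute each $\chi_i$ with relative error $\varepsilon/(Cn)$. The recursions contain no subtraction, so polynomially many floating-point digits are enough.

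Let $u(x)=\beta+K_{n+1}(x)$. The integrand of $\chi_i(\mathbf q)$ is $e^{\kappa|\mathbf q|x}$ times a non-negative combination of the terms
$$
u^{r\sigma-|\mathbf q|}\{\beta_0+D\psi(u-\beta)\}^{\sigma_0-r},\qquad r\le|\mathbf q|\le n+1.
$$
The coefficients are obtained by the moment–cumulant recursion and polynomial multiplication. The logarithm of each term is $O(nD)$-Lipschitz in $\log u$, because
$$
\frac{d\log\{\beta_0+D\psi(u-\beta)\}}{d\log u}\le\sigma+D\beta^\sigma/\beta_0.
$$
The function $u$ is non-increasing and lies between $\beta$ and $\beta+\gamma(n+1)\max_iT_i$. Bisection therefore splits the range of integration into polynomially many pieces on which $\log u$ varies by at most $\varepsilon/(Cn^2D)$. On each piece, freeze $u$ and integrate the exponential exactly.

Under an independent prior, $Z$ is a product over causes. Each factor obeys the one-dimensional recursion along the events of that cause, with the same $K_{n+1}$. The cumulants are $\theta\int e^{\kappa qx}\tau(q;K_{n+1}(x))\,dx$ for the first specification, and $\chi_i$ with $D=1$ for the second. ∎

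## S3 Proofs for Section 4

We work with the rescaled measures. They are hierarchical with base measure $\theta\,dy/N$, and with $\rho$ replaced by its image under $s\mapsto\gamma s$. This image satisfies (H), and we keep the symbols $\rho,\psi,\tau$ for it. Small positive constants are denoted by $c_0$.

For all our datasets, $N/2\le n\le2N$ and $Y-Y'\ge L/2$. At most $3M$ causes are not passive, and they have $n_0\le2M^{15}$ events in total. All levels $\lambda_{\delta l}$ lie in $[\lambda,2]$. An edge cause has levels $\lambda,\lambda,\lambda(1+\eta)$, and a probe has level at least $1$.

Let $H=\sum_\delta\int_{(0,Y']}(Y-x)\,\mu_\delta(dx)$. Since $Y-x=\omega_\delta(x)+\sum_{l\le m_\delta:\,z_{\delta l}\ge x}g_{\delta l}$,
$$
\prod_{\delta,l}h_\delta(z_{\delta l})^{n_{\delta l}}\,e^{-H}=\Lambda(\mathscr D)\,e^{-\mathcal E}.\tag{S3}
$$
Write $\mathbb E_{\mathscr D}$ for expectation under the law with density $e^{-\mathcal E}/W(\mathscr D)$. Put $U=\mu_0((0,Y'])$ and $V=1+U+\sum_\delta h_\delta(Y')$. Then $\mathbb EV\le1+CDY/N\le2$.

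### S3.1 Preliminary lemmas

**Lemma S1.** *Let $\mathcal S$ be a set of at most $M+2$ integer positions in $(0,Y']$. Suppose it contains $y_0$, every probe position, and $y_u$ or $y_v$ for each edge $\{u,v\}$. Then $W(\mathscr D)\ge M^{-CM}N^{-|\mathcal S|}$.*

*Proof.* Let $\varsigma=M^{-100}$. Require that the Poisson process of $\mu_0$ have exactly one point in $[\varsigma,2\varsigma]\times(z-1,z]$ for each $z\in\mathcal S$. Require also that its other points in $(0,Y']$ have total mass at most $\varsigma$. By (H), each box has intensity in $[c_0\varsigma/N,1]$, and the other points have mean total mass at most $CY/N\le\varsigma/2$. By independence and Markov's inequality, this event has probability at least $M^{-CM}N^{-|\mathcal S|}$. On it, $U\le CM\varsigma$.

Assign to each edge cause a jump of size $\lambda$ at $y_0$, and one of size $\lambda\eta$ at one of its two vertex positions that lies in $\mathcal S$. Assign to each probe a jump equal to its level, at its position. There are at most $4M$ assigned jumps.

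For a jump of size $s$ at $z$, require exactly one Poisson point of that cause in $[s,s+1/Y]\times(z-1,z]$. Require that all other points in $(0,Y']$, over all $D$ causes, have total mass at most $1/Y$. Given $\mu_0$ as above, each box has intensity in $[c_0\varsigma/Y,1]$. The other points have mean total mass at most $CDM\varsigma\le1/(2Y)$. The conditional probability is therefore at least $M^{-CM}$.

On the resulting event, $\sum_\delta\int\omega_\delta\,d\mu_\delta\le CM$, since $\omega_\delta\le1$ at assigned jumps. Also $0\le h_\delta(z_{\delta l})-\lambda_{\delta l}\le3/Y$, except possibly for $l=2$ in an edge cause. There the relative excess lies in $[0,2\eta]$, and $n_{\delta2}\le\lambda Mb=\eta^{-2}$. Since $\varphi(1+x)\le x^2/2$ for $x\ge0$, every term $n_{\delta l}\varphi(\cdot)$ is at most $2$. Thus $\mathcal E\le CM$. ∎

In particular, $W(\mathscr D)\ge e^{-M^2/4}$ for all our datasets. At least $D/2$ causes other than cause 1 are passive, and each has $\mathbb E[e^{-\mathcal E_\delta}\mid\mu_0]\le e^{-\psi(1)U}$. Together they contribute a factor at most $e^{-c_0M^3}$ on $\{U>M^{-67}\}$. Conditional independence and $\mathbb EV\le2$ now give
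$$
\mathbb E_{\mathscr D}[V;\,\mathcal E>M^2]+\mathbb E_{\mathscr D}[1+U+h_1(Y');\,U>M^{-67}]\le e^{-M^2/2}.\tag{S4}
$$

**Lemma S2.** *Let $\mathcal L$ be the likelihood of one of our datasets, either alone or multiplied by $\tilde S(y_v/N)$. Its conditional expectation given the measures on $(0,Y']$ equals*
$$
\Lambda(\mathscr D)\,F\,e^{-\mathcal E+\mathcal R},\qquad|\mathcal R|\le M^{-3}(1+\mathcal E),
$$
*with $F$ as in Proposition 5. Consequently, for any function $f$ of these measures with $0\le f\le V$,*
$$
\mathbb E[f\mathcal L]=\Lambda(\mathscr D)\,F\,W(\mathscr D)\big\{(1+o(1))\,\mathbb E_{\mathscr D}f+O(e^{-M^2/4})\big\}.\tag{S5}
$$

*Proof.* By (K), the rescaled kernel $k_N(y;x)=k(y/N;x/N)/\gamma$ equals $1+O(Y/N)$ for $0\le x\le y\le Y$. The number at risk is $N(1+O(M/D))$ throughout $(0,Y]$. Hence the exponential factor of $\mathcal L$ is $\exp(-\sum_\delta\mu_\delta(K^*))$, where
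$$
K^*(x)=(Y-x)_+\,(1+O(M^{-69})).
$$

Consider first the events in $(0,Y']$ and the part of the exponential belonging to $(0,Y']$. Their product is (S3) times $\exp\{O(M^{-69})(n_0+H)\}$. Since $x\le2+2\varphi(x)$, we have $H\le2n_0+2\mathcal E$. This part of $\mathcal R$ is therefore $O(M^{-54})(1+\mathcal E)$.

It remains to integrate over $(Y',Y]$. Let $D_1$ be the number of passive causes and $q=N/D$. The hazard of a passive cause at $Y$ is $x_\delta+\xi_\delta$, where the two terms come from $(0,Y']$ and $(Y',Y]$, respectively. Here $0\le x_\delta\le2h_\delta(Y')\le4\mathcal E_\delta/L$. The remaining factor is
$$
F(\mathbf x)=\mathbb E\Big[\prod_{\delta\text{ passive}}(x_\delta+\xi_\delta)^q\,\exp\Big(-\sum_{\delta=1}^D\int_{(Y',Y]}K^*d\mu_\delta\Big)\Big].
$$
Set $F=F(\mathbf 0)$. Given $M$ and $a$, it depends only on $D_1$.

Under the law tilted by $K^*$, the $\xi_\delta$ are i.i.d. given $\mu_0$. Let $\bar\xi=\hat{\mathbb E}[\xi_\delta^q\mid\mu_0]^{1/q}$, let $\Xi$ be its $L^{qD_1}$ norm, and let $\bar x$ be the average of the $x_\delta$. Apply Minkowski's inequality conditionally on $\mu_0$, then the arithmetic–geometric mean inequality, then Minkowski's inequality again:
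$$
1\le\frac{F(\mathbf x)}F\le\frac{\hat{\mathbb E}(\bar x+\bar\xi)^{qD_1}}{\Xi^{qD_1}}\le\Big(1+\frac{\bar x}\Xi\Big)^{qD_1}\le\exp\Big(\frac q\Xi\sum_\delta x_\delta\Big).
$$

We claim that $\Xi\ge q/M$. On $(Y-1,Y]$ we have $K^*\le2$. With tilted probability at least $e^{-CD}/N$, the root has an atom there of size in $[1,2]$. Given such a root, the number of Poisson points of $\mu_\delta$ in $[1,2]\times(Y-1,Y]$ has mean at least $c_0$. It is at least $j=4q/M$ with probability at least $e^{-c_0}(c_0/j)^j$, and then $\xi_\delta\ge j/2$. Therefore
$$
\Xi\ge\frac{2q}M\,\{e^{-c_0}(c_0/j)^j\}^{1/q}\,(e^{-CD}/N)^{1/(qD_1)}=\frac{2q}M\,(1-o(1)).
$$
This proves the claim, so $0\le\log(F(\mathbf x)/F)\le4M\mathcal E/L$ and the bound on $\mathcal R$ follows. Jensen's inequality gives $F\ge\Xi^{qD_1}e^{-CDY^2/N}\ge1/2$.

Finally, $\mathcal R=o(1)$ on $\{\mathcal E\le M^2\}$, while $e^{-\mathcal E+\mathcal R}\le e^{-M^2/2}$ on the complement. With (S4) and $W\ge e^{-M^2/4}$, this proves (S5). ∎

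The next lemma shows that, up to powers of $M$, the data give no support to a root atom just after a vertex position.

**Lemma S3.** *Fix $1\le v\le M$ and let $\bar\mu=\mathbb E_{\mathscr D_v}[\mu_0]$. Every unit interval $I\subset(0,Y']$ has $\bar\mu(I)\ge M^{-C}/N$. The interval $J=(y_v,y_v+M]$ has $\bar\mu(J)\le CM/N$.*

*Proof.* By (S3) and (S2), the law of $\mu_0$ under $\mathbb E_{\mathscr D_v}$ is its law after tilting by $Y-x$, reweighted by a non-decreasing functional $\Psi(\mu_0)$. The Mecke formula gives
$$
\hat{\mathbb E}[\mu_0(I)\Psi(\mu_0)]\ge\hat{\mathbb E}[\Psi(\mu_0)]\;\frac\theta N\int_I\tau_0\big(1;D\psi(Y-x)\big)\,dx.
$$
Here $D\psi(Y-x)\le CDY$. The function $\tau_0(1;u)$ is decreasing and, by (H), at least $c_0u^{-2}$ for $u\ge1$. This proves the lower bound.

For the upper bound, let $\mathcal E^\circ$ be the energy after deleting the mass in $J$ from every $\mu_\delta$. We claim that
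$$
\mathcal E\le M^2\quad\Longrightarrow\quad\mathcal E^\circ\le\mathcal E.\tag{S6}
$$
Fix $\delta$, drop it from the notation, and let $s=\mu(J)$. All event positions in $\mathscr D_v$ are multiples of $b$, so $\omega\ge b/2$ on $J$. Hence $s\le2M^{-8}$, and the deletion lowers $\int\omega\,d\mu$ by at least $sb/2$.

We have $\varphi(1-x)\ge x^2/2$ on $[0,1)$ and $n_l\ge\lambda b=M^7$. So, both before and after the deletion,
$$
h(z_l)/\lambda_l\ge1-\epsilon_l,\qquad\epsilon_l=M\sqrt{2/n_l}+2M^{-5}\le1/2.
$$
On $[1-\epsilon_l,\infty)$ we have $-\varphi'\le2\epsilon_l$. The $l$-th term of the energy thus increases by at most
$$
2\epsilon_lg_ls=2s\big(M\sqrt{2g_l/\lambda_l}+2M^{-5}g_l\big)\le CM^{19/2}s.
$$
There are at most three such terms and $b=M^{10}$, which proves (S6).

The variable $\mathcal E^\circ$ is independent of the measures on $J$. Hence (S6) yields
$$
\mathbb E[\mu_0(J)e^{-\mathcal E}]\le\mathbb E[\mu_0(J)]\,\big(\mathbb Ee^{-\mathcal E^\circ}+e^{-M^2}\big).
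$$
By (S3), $e^{-\mathcal E}\ge e^{-\mathcal E^\circ}\exp(-Y\sum_\delta\mu_\delta(J))$. Independence and Jensen's inequality give $W\ge e^{-CYDM/N}\,\mathbb Ee^{-\mathcal E^\circ}\ge\frac12\mathbb Ee^{-\mathcal E^\circ}$. It follows that $\bar\mu(J)\le3\,\mathbb E\mu_0(J)\le CM/N$. ∎

### S3.2 Proofs of the main statements

**Proof of Proposition 5.** The first claim is (S5) with $f=1$. The lower bounds on $W$ follow from Lemma S1.

For the upper bounds, let $I_v=(y_v-b,y_v]$ for $0\le v\le M$. Call $v$ *open* if $\sum_\delta\mu_\delta(I_v)\ge M^{-8}$. The intervals are disjoint, so these events are independent. By Markov's inequality, each has probability at most $CM^8Db/N=CM^{88}/N$.

Suppose $\mathcal E\le M^2$, and let $\delta$ be the cause of an edge $\{u,v\}$ with $u<v$. Since $n_{\delta1},n_{\delta3}\ge M^{11}/2$,
$$
h_\delta(y_0)=\lambda\,(1+O(M^{-9/2})),\qquad h_\delta(y_v)=\lambda(1+\eta)(1+O(M^{-9/2})).
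$$
Thus $0$ is open and $\mu_\delta((y_0,y_v])\ge\lambda\eta/2=M^{-7}/2$. On $(y_0,y_v]\setminus(I_u\cup I_v)$ we have $\omega_\delta\ge b$, so this set has mass at most $M^2/b=M^{-8}$. Hence $u$ or $v$ is open. Likewise, a probe at $y_v$ has $h_\delta(y_v)\ge1/2$, of which at most $M^{-8}$ lies outside $I_v$, so $v$ is open.

At least $j=\mathrm{vc}(G)+1$ indices are therefore open for $\mathscr D_M$, and $j=M+1$ for $\mathscr D_0$. In either case $W\le e^{-M^2}+2^{M+1}(CM^{88}/N)^j$, and the first term is negligible. ∎

**Proof of Proposition 6.** Fix $v$ and $d$, and let $z=y_v+d$. Abbreviate $\mathbb E_{\mathscr D_v}$ and $\mathbb E_{\mathscr D_{v,d}}$ to $\mathbb E_v$ and $\mathbb E_{v,d}$. By (S3),
$$
\mathbb E_{v,d}f=\frac{\mathbb E_v[f\,h_1(z)^L]}{\mathbb E_v[h_1(z)^L]},\qquad\frac{e^{s_v}}N=r_v\,\mathbb E_v[h_1(y_v)^L],\qquad r_v=\Big(\frac{e(Y-y_v)}L\Big)^L.\tag{S7}
$$

*Step 1: cumulants.* Let $u\in[L/2,2L]$. Since $s^{q-1}e^{-us}\le(q-1)!\,u^{1-q}$ and $\int s\,\rho(ds)<\infty$,
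$$
\tau(q;u)\le CL\,(q-1)!\,u^{-q},\qquad q\ge1.\tag{S8}
$$
For $q\in\{L,L+1\}$, the gamma law with shape $q+1$ and rate $u$ has mean at most $4$, so it gives mass at least $1/2$ to $(0,8]$. By (H),
$$
\tau(q;u)\ge c_0\,(q-1)!\,u^{-q},\qquad q\in\{L,L+1\}.\tag{S9}
$$
The sequence $\tau(q;u)$ is log-convex in $q$, so $\tau(L+1;u)/\tau(L;u)\ge\{\tau(L;u)/\tau(1;u)\}^{1/(L-1)}$. With (S8), (S9) and Stirling's formula, this gives
$$
c_0\,\tau(L;u)\le\tau(L+1;u)\le CL\,\tau(L;u).\tag{S10}
$$

*Step 2: partitions with one block dominate.* Cause 1 is passive in $\mathscr D_v$. Under $\mathbb E_v$, its moments given $\mu_0$ are therefore (S2) with $K(x)=Y-x$. Put $\Phi_q(y)=\int_{(0,y]}\tau(q;Y-x)\,\mu_0(dx)$.

Let $q\in\{L,L+1\}$ and let $\pi$ be a partition of $\{1,\dots,q\}$ into $r$ blocks. By (S8) and Hölder's inequality,
$$
\prod_{P\in\pi}\Phi_{|P|}(z)\le(CL)^r\,U^{r-1}\Big\{\prod_{P\in\pi}(|P|-1)!\Big\}\int_{(0,z]}(Y-x)^{-q}\mu_0(dx).
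$$
Counting permutations by their cycles gives $\sum_\pi\prod_P(|P|-1)!=q!$. On $\{U\le M^{-67}\}$ we have $CLU\le1$. By (S9) and (S10), the partitions with $r\ge2$ then contribute at most
$$
CL^3U\,\Phi_q(z)\le CL^4U\,\Phi_L(z)\le M^{-10}\,\Phi_L(z).
$$
Consequently,
$$
\Phi_L(z)\le\mathbb E_v[h_1(z)^L\mid\mu_0]\le2\Phi_L(z),
$$
$$
c_0\,\Phi_L(y_v)\le\mathbb E_v[h_1(y_v)h_1(z)^L\mid\mu_0]\le CL\,\Phi_L(y_v)+M^{-10}\Phi_L(z).
$$
The lower bounds always hold, and the upper bounds hold on $\{U\le M^{-67}\}$. The complementary event is controlled by (S4) for $\mathscr D_{v,d}$, through the first identity in (S7).

Define $A(d)=r_v\,\mathbb E_v\Phi_L(y_v+d)$. We obtain $A(d)\le r_v\,\mathbb E_v[h_1(z)^L]\le3A(d)$, and hence
$$
A(0)\le\frac{e^{s_v}}N\le3A(0),\qquad c_0\frac{A(0)}{A(d)}\le\mathbb E_{v,d}\,h_1(y_v)\le CL\frac{A(0)}{A(d)}+2M^{-10}.\tag{S11}
$$

*Step 3: growth of $A$.* By (S8), (S9) and Stirling's formula, $r_v\,\tau(L;Y-x)$ is within a factor $M^C$ of
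$$
w(x)=\Big(\frac{Y-y_v}{Y-x}\Big)^L.
$$
We have $w\le1$ on $(0,y_v]$. Since $Y-y_v=L(1+O(M^{-3}))$, also $\log w(x)=x-y_v+O(1)$ on $[y_v-1,y_v+M]$. By (S4), $\mathbb E_vU\le1$. Lemma S3 now gives
$$
A(0)\le M^C,\qquad A(d)\ge M^{-C}e^d/N,\qquad A(d)-A(0)\le M^Ce^d/N.
$$
With (S11), these imply the stated bounds on $s_v$. After enlarging $C$, they also give
$$
A(d)\le2A(0)\ \text{ if }d\le s_v-C\log M,\qquad A(d)\ge M^{19}A(0)\ \text{ if }d\ge s_v+C\log M.
$$
By (S11), $\mathbb E_{v,d}\,h_1(y_v)$ is at least $c_0$ in the first case and at most $CM^{-5}$ in the second.

*Step 4: the other causes.* Let $h_{-1}=\sum_{\delta\ne1}h_\delta(y_v)$, and suppose that the energy of $\mathscr D_{v,d}$ is at most $M^2$. Every edge cause satisfies
$$
\lambda/2\le h_\delta(y_0)\le h_\delta(y_v)\le h_\delta(z_{\delta3})+2M^2/L\le3\lambda.
$$
Every other cause $\delta\ne1$ has $\omega_\delta\ge b$ on $(0,y_v]$, so these causes contribute at most $M^{-8}$ in total. By (S4),
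$$
M^{-3}/3\le\mathbb E_{v,d}\,h_{-1}\le6M^{-2}.\tag{S12}
$$
Condition (K) gives $\tilde h_\delta(y_v/N)=(1+o(1))\,h_\delta(y_v)$. By (4) and (S5),
$$
\frac{p_{v,d}}{1-p_{v,d}}=(1+o(1))\,\frac{\mathbb E_{v,d}\,h_1(y_v)+O(e^{-M^2/4})}{\mathbb E_{v,d}\,h_{-1}}.
$$
These odds are at least $c_0M^2$ in the first case of Step 3, and at most $CM^{-2}$ in the second. ∎

**Proof of Theorem 4.** We use the following consequence of the PCP theorem (Arora et al., 1998; Berman and Karpinski, 1999). There is $\varepsilon_0>0$ such that it is NP-hard to estimate $\mathrm{vc}(G)$ within $\varepsilon_0M$, for graphs with $M$ vertices and maximum degree three.

Let $c=1/(2a)$. For large $M$ we have $2/M\le n^{-c}<1/2$. For fixed $a$, all our datasets can be written down in time polynomial in $M$. They are uncensored, and every cause is observed.

(a) For each $v$, submit $\mathscr D_{v,0},\dots,\mathscr D_{v,M}$, with $t=y_v/N$, to a solver of the coarse prediction problem. Let $d_v$ be the first $d$ at which it answers 'low'. By Proposition 6, $d_v$ exists and $|d_v-s_v|\le C\log M+1$. By (5),
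$$
\frac1{\log N}\sum_{v=1}^Md_v=\mathrm{vc}(G)+O(M/a).
$$
The implied constant does not depend on $a$. We may therefore fix $a$ so that the error is below $\varepsilon_0M/2$.

(b) Let $G'$ have as many vertices and edges as $G$, with all its edges equal to $\{1,2\}$. Then $\mathrm{vc}(G')=1$. The corresponding datasets $\mathscr D_M$ and $\mathscr D'_M$ have the same number of passive causes, and hence the same $F$. By Proposition 5,
$$
\log\frac{Z(\mathscr D'_M)/\Lambda(\mathscr D'_M)}{Z(\mathscr D_M)/\Lambda(\mathscr D_M)}=(\mathrm{vc}(G)-1)\log N+O(M\log M).
$$
The constants $\Lambda$ are explicit, and approximating $Z$ within $\exp(n^c)\le e^M$ adds only $O(M)$. This again estimates $\mathrm{vc}(G)$ within $O(M/a)$.

It remains to remove ties. Replace $T_i$ by $T_i+i\,2^{-n^2}$, which keeps the input of polynomial length. Put $\epsilon=n2^{-n^2}$ and $X=1+\sum_\delta\tilde\mu_\delta([0,t^*])$. By (H), each $\tilde\mu_\delta([0,t^*])$ has an exponential moment, so $\mathbb EX^j\le(CDj)^j$ for all $j\ge1$.

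By (K), each hazard factor in the likelihood is at most $CX$. It changes by at most $C\epsilon X+C\tilde\mu_{\Delta_i}((T_i,T_i+\epsilon])$, a variable with $L^2$ norm $O(D\sqrt\epsilon)$. The exponent changes by at most $Cn\epsilon X$. Since $D\le n$, the Cauchy–Schwarz inequality shows that $Z(\mathscr D)$ and every term in (4) change by at most $\sqrt\epsilon\,e^{O(n\log n)}$.

On the other hand, $\log\Lambda(\mathscr D)=O(n_0\log M)$, $F\ge1/2$ and $W\ge e^{-M^2/4}$. By (S5) and (S12), both $Z(\mathscr D)$ and the denominator in (4) exceed $e^{-n}$ for the datasets used above. The perturbation thus changes $Z$ by a factor $1+o(1)$, and each $p_{v,d}$ by less than $1/M$. Both reductions remain valid. ∎
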